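# On the Exact Calibration of Overfitted Two-Layer Networks for Distributions with Overlaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks that memorize noisy labels become overconfident, and temperature scaling is known to fail for models that are assumed to interpolate in a locally regular way. This leaves open what training actually does to predicted probabilities, and whether the effect can be undone afterwards. We answer both questions for two-layer ReLU networks of unrestricted width that minimize cross-entropy with weight decay. The labels may depend arbitrarily on a fixed number of coordinates hidden among $d$ Gaussian ones, and the sample size satisfies $d\ll N\ll d^2$. We compute the limit of the logits and find a sharp threshold in the weight decay. Above it the network is calibrated. Below it, on non-degenerate distributions, no temperature, vector or matrix scaling recovers the class probabilities, and with three or more classes even the predicted class can be wrong. Nevertheless, the probabilities can always be recovered after training. They are, asymptotically, the stationary distribution of an explicit Markov chain built from the logits and the last-layer weights. This correction needs no calibration data and has no fitted parameter.

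## 1 Introduction

A classifier is calibrated when the probabilities it reports match the frequencies with which labels occur. Neural networks often are not. Guo et al. (2017) observed that they become overconfident as they overfit, that less weight decay makes this worse, and that dividing the logits by a fitted temperature removes much of the problem.

Chidambaram and Ge (2024) identified a limit to this remedy. For $k$ overlapping classes, they prove that temperature scaling leaves an error of order $\log k$, while a variant of Mixup has bounded error. They suggest that calibration may then have to happen during training. However, their theorem assumes how the model behaves near its training points, and it concerns a single post-training method. We study the question that remains:

> *When does training on overlapping classes make a neural network miscalibrated, and can the true class probabilities still be recovered once training is over?*

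### 1.1 Main Contributions and Outline

We answer this question for global minimizers of the usual objective for two-layer ReLU networks, with both layers trained. We assume nothing about the behavior of the trained model. Section 2 describes the data, and Section 3 describes the training objective and a new replacement for the softmax. Section 4 contains three results.

- **Post-training calibration always suffices (Theorem 4.2).** The test logits converge to an invertible function of the true class probabilities. Its inverse depends on one $k\times k$ matrix, which can be read off the last layer.
- **Miscalibration has a sharp threshold (Theorem 4.3).** The softmax is correct when the weight decay is at least $0.4779\ldots\times\sqrt{\|\Gamma\|d/N}$, where $\Gamma$ is the covariance of the label noise. Below this value, on non-degenerate distributions, no affine map of the logits corrects it.
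- **The failure of scaling is severe (Theorem 4.4).** For small weight decay, even input-dependent temperatures can leave an error of $(1-o(1))\log k$. For $k\ge3$, memorization also moves the decision boundaries when the label noise is anisotropic.

Full proofs are in Appendix A.

### 1.2 Related Work

**Calibration of trained models.** Precise descriptions of overconfidence exist for logistic regression (Sur and Candès, 2019; Bai et al., 2021) and for random features (Clarté et al., 2023). In those models the features are fixed. Ji et al. (2021) show that early-stopped shallow networks are calibrated, and Bach (2017) shows that sufficiently regularized networks adapt to low-dimensional structure. Both results prevent memorization. To our knowledge, ours is the first exact description of calibration for networks that learn features and memorize. Our negative results cover the scaling methods of Guo et al. (2017), Kull et al. (2019) and Joy et al. (2023).

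**Overfitting and memorization.** Frei et al. (2022) and Kornowski et al. (2023) prove benign overfitting for two-layer binary classifiers when the dimension is much larger than the sample size. Barzilai and Shamir (2026) treat linear interpolation in general norms. For linear predictors, it is known that memorization replaces the loss by a smoothed version of it (Shamir, 2022; Zhou et al., 2022), and our limit is a matrix-valued instance of that idea. Bubeck et al. (2020) and Montanari and Urbani (2025) identify the order of the weights needed to memorize. Montanari and Zhou (2026) study the errors that iterative algorithms can reach on multi-index data.

**Techniques.** We use the ground state formula for spherical spin glasses (Chen and Sen, 2017), the Lindeberg method and a second-order Poincaré inequality (Chatterjee, 2006; 2009), and a decomposition in the spirit of Frieze and Kannan (1999). Our memorizing neurons adapt the Hessian ascent of Subag (2021), with resolvent covariances as in Jekel et al. (2025). Lemma A.1 is a form of approximate ellipsoid fitting (Bandeira and Maillard, 2023).

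## 2 Theoretical Preliminaries

**Notation.** Superscripts denote coordinates, $e_y$ is the $y$-th basis vector, $\phi$ is the softmax, $H$ is the entropy, and $\sigma(t)=\max(t,0)$. Logits lie in $\mathbb R^k_0=\{p:\sum_s p^s=0\}$. Matrices $T$, $Q$, $S$ and $\Gamma$ act on this space, and $\|v\|_T^2=v^\top Tv$. Unmarked norms of vectors and matrices are Euclidean and operator norms. We write $P$ for expectation over a fresh example and $P_N$ for the average over $N$ i.i.d. training examples.

**Definition 2.1 (Data distribution).** An input is $x=(z,\xi)$. The pair $(z,y)\in\mathbb R^{d_0}\times[k]$ has any fixed law such that $P\|z\|^2<\infty$ and the posterior $\eta(z)=\mathbb E[e_y\mid z]$ has positive entries almost surely. The first coordinate of $z$ equals $1$ and provides biases. The vector $\xi\sim\mathcal N(0,I_d)$ is independent of $(z,y)$. The noise covariance is
$$\Gamma=P\big[(e_y-\eta)(e_y-\eta)^\top\big].$$

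The learner is not told which coordinates matter, and training is rotation invariant. The definition therefore covers mixtures of overlapping standard Gaussians with fixed means, and Gaussian multi-index models with label noise. Throughout, $k$ is fixed and
$$\alpha:=N/d\to\infty,\qquad N/d^2\to0 .$$
"With high probability" (w.h.p.) means with probability tending to one.

**Calibration.** Following Chidambaram and Ge (2024), we measure a predictor $\hat p$ by
$$\mathrm{Err}(\hat p)=P\,d_{\mathrm{KL}}(\eta(z),\hat p(x)).$$
We say that $\hat p$ *recovers the posterior* if $P\|\hat p-\eta\|_1\to0$ in probability. In that case its full calibration error $P\|\mathbb E[e_y\mid\hat p]-\hat p\|_1$ and its excess classification error both vanish. Also, for each $\varepsilon\in(0,1/2)$, the clipped predictor $(1-\varepsilon)\hat p+\varepsilon\mathbf 1/k$ has $\mathrm{Err}\le2\varepsilon$ w.h.p.

Temperature scaling replaces $\phi(g)$ by $\phi(\beta g)$, and matrix scaling replaces it by $\phi(Ag+b)$. Our lower bounds allow these parameters to be chosen with full knowledge of the distribution.

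## 3 Training and Calibration Approaches

### 3.1 Empirical Risk Minimization

Let $\ell(p,y)=-\log\phi^y(p)$, and define
$$\mu(t)=\frac1{2\pi\sqrt{1-t^2}},\qquad \kappa=\int_0^1\sqrt{\mu(t)}\,dt=0.4779\ldots$$

**Definition 3.1 (Trained network).** Fix $\lambda>0$ and set $\gamma=\lambda\kappa\sqrt{d/N}$. A *trained network* is any $g(x)=U\sigma(Wx)$ that minimizes, over all widths and weights,
$$P_N\,\ell(g(x),y)+\tfrac\gamma2\big(\|U\|_F^2+\|W\|_F^2\big).$$

At a minimizer, the columns of $U$ lie in $\mathbb R_0^k$ and each neuron has equal incoming and outgoing norms (Neyshabur et al., 2015). We therefore write networks as
$$g(x)=\sum_jv_j\,\sigma(u_j\cdot z+w_j\cdot\xi),\qquad \|(u_j,w_j)\|=1,\qquad \|g\|:=\sum_j\|v_j\|,$$
with nonzero $v_j\in\mathbb R^k_0$. Trained networks minimize $J(g)=P_N\ell+\gamma\|g\|$, and they satisfy $UU^\top=\sum_jv_jv_j^\top/\|v_j\|$.

The training outputs of networks with $\|g\|\le1$ form the convex hull of a compact set. Hence minimizers exist, and by Carathéodory's theorem every global minimizer at a fixed width of at least $Nk$ is a trained network. All our statements hold simultaneously for all trained networks. We write $g\to g_*$ if $\sup_gP\min(1,\|g-g_*\|)\to0$ in probability.

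### 3.2 The Stationary Link

Suppose that a network has logits $g$ at a test input. If that input were added to the training set with label $y$, memorization would push the logits toward $y$. We will show that the push is a fixed matrix $T$ applied to the remaining residual. The residuals must also average to zero over the labels. These two facts determine the posterior.

**Definition 3.2 (Stationary link).** For $T\succeq0$, $g\in\mathbb R_0^k$ and $y\in[k]$, let $q_y$ solve
$$q_y=\phi\big(g+T(e_y-q_y)\big).\tag{3.1}$$
Then $\psi_T(g)$ is the stationary distribution of the Markov chain with rows $q_1,\dots,q_k$. That is, it is the probability vector $p$ with $\sum_yp^yq_y=p$.

Note that $\psi_0=\phi$. Evaluating $\psi_T$ takes $k$ concave maximizations in $k$ variables and one linear system.

**Lemma 3.3.**

1. The link is well defined and jointly continuous in $(T,g)$. It is a real-analytic bijection from $\mathbb R^k_0$ onto the open simplex, its inverse is jointly continuous, and $\|\log\psi_T(g)-\log\phi(g)\|_\infty\le3\|T\|$.
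2. Let $q_y(z)$ solve (3.1) at $g=\psi_T^{-1}(\eta(z))$, and put $S(T)=P[(e_y-q_y)(e_y-q_y)^\top]$. Then $S$ is continuous and positive definite, and $S(0)=\Gamma$. There is a unique $T_\lambda\succeq0$ with
$$S(T_\lambda)\preceq\lambda^2I,\qquad \operatorname{tr}\big(T_\lambda S(T_\lambda)\big)=\lambda^2\operatorname{tr}T_\lambda .\tag{3.2}$$

In particular, $T_\lambda=0$ if and only if $\lambda\ge\lambda_c:=\|\Gamma\|^{1/2}$.

## 4 Main Theoretical Results

### 4.1 Warm-Up: Two Classes

For $k=2$ the limit is explicit. Write $\eta$ for $\eta^1(z)$, so that $\lambda_c^2=2P[\eta(1-\eta)]$. Given $\tau\ge0$, let $\omega=\omega(\eta,\tau)\ge0$ solve
$$(1+\omega)\Big[\log\Big(1+\frac\omega\eta\Big)+\log\Big(1+\frac\omega{1-\eta}\Big)\Big]=\tau .\tag{4.1}$$

**Proposition 4.1.** Take $\tau=0$ if $\lambda\ge\lambda_c$. Otherwise choose $\tau$ so that $2P[\eta(1-\eta)/(1+\omega)^2]=\lambda^2$. Then trained networks satisfy
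$$g^1-g^2\ \to\ \log\frac\eta{1-\eta}+\eta\log\Big(1+\frac\omega\eta\Big)-(1-\eta)\log\Big(1+\frac\omega{1-\eta}\Big).\tag{4.2}$$

**Proof Sketch.** Apply Theorem 4.2 below and solve for the stationary distribution of a two-state chain.

For $\omega>0$, the function $t\log(1+\omega/t)$ is increasing in $t$. So below the threshold, the limiting network is strictly overconfident wherever $\eta\ne1/2$.

### 4.2 Generalizing to More Classes

**Theorem 4.2 (Recovery from the weights).** Take any distribution in Definition 2.1 and any $\lambda>0$. For a trained network, set
$$\hat T=\frac{\kappa^2d}{\gamma N}\,UU^\top .$$
Then $\hat T\to T_\lambda$ in probability and $g\to\psi_{T_\lambda}^{-1}(\eta)$. Consequently, **$\psi_{\hat T}(g(x))$ recovers the posterior.** The training error is at most $2k\lambda^2+o(1)$.

**Proof Sketch.** Learning a fixed function of $z$ costs $O(\gamma)$, which vanishes. Memorizing a residual vector $r\in\mathbb R^N$ requires a norm of about $\|r\|/(\kappa\sqrt d)$. A diffusion in weight space attains this price, and a spin glass bound shows that it cannot be improved. Because the two constants match, convex duality determines the training outputs, the matrix $\hat T$, and the low-dimensional part of the network. The rest of the network is nearly Gaussian at a test point. A leave-one-out argument shows that it is also bounded, so its variance vanishes.

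**Theorem 4.3 (Sharp threshold).** If $\lambda\ge\lambda_c$, then $\phi(g)$ recovers the posterior. If $\lambda<\lambda_c$ and the law of $\eta(z)$ is not concentrated on a Lebesgue-null subset of the simplex, then there is $c>0$ such that w.h.p. every trained network satisfies
$$\inf_{A,b}\mathrm{Err}\big(\phi(Ag+b)\big)\ge c .$$

**Proof Sketch.** A successful affine map would agree with $\psi_{T_\lambda}$ everywhere, by analyticity. Near an edge of the simplex, this contradicts (4.2).

**Theorem 4.4 (Small weight decay).**

1. Suppose that the law of $\eta(z)$ is invariant under permutations of the classes. For every $\varepsilon>0$ and all sufficiently small $\lambda$, w.h.p. every trained network and every function $\beta(x)\ge0$ satisfy
$$\mathrm{Err}\big(\phi(\beta g)\big)\ge P\Big[\Big(1-\frac{\|\eta\|_2^2}{\|\eta\|_\infty}\Big)\log k-H(\eta)\Big]-\varepsilon .$$
2. Suppose that $k\ge3$, that $\Gamma$ is not a multiple of the identity, and that the support of $\eta(z)$ contains a neighborhood of $\mathbf 1/k$. For all sufficiently small $\lambda$, there is $c>0$ such that w.h.p. the classification error of every trained network exceeds the Bayes error by at least $c$.

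**Proof Sketch.** When $T$ is a large multiple of the identity, the limiting logits are nearly linear in the probabilities, whereas the softmax expects their logarithms. When $T$ is not a multiple of the identity, the link does not preserve ties between classes.

To illustrate part 1, let each input be ambiguous between two classes at odds $2:1$, symmetrically over ordered pairs, and add uniform label noise at rate $1/k$. The bound is then $\frac16\log k-O(1)$. If instead one class has weight $M^{-1/2}$ and $M=\lceil\log k\rceil$ others share the rest, the bound is $(1-o(1))\log k$ as $k$ grows, which matches uniform guessing.

Part 2 rules out every calibration method that preserves the predicted class. In both situations, the stationary link still recovers the posterior.

## 5 Conclusion

In the model studied here, overfitting distorts the class probabilities but does not destroy them. The distortion begins at an explicit weight decay, lies outside the reach of logit scaling, and can be inverted from the weights alone. Training-time calibration is therefore unnecessary in this model.

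Our results are asymptotic and concern global minimizers, Gaussian nuisance coordinates, and fixed $\lambda>0$. We do not analyze gradient descent, deeper networks or Mixup, and we have not tested the link experimentally. For deep networks, a natural next step is to fit $T$ on held-out data in place of a temperature.

## A Full Proofs

Constants $c,C$ may depend on fixed quantities, but never on $N$ or $d$. We write $Z$ for an independent standard normal variable and $\Phi$ for its distribution function. A *core set* is a set $\{z:\min_y\eta^y(z)\ge\eta_0\}$ with $\eta_0>0$. Core sets have probability arbitrarily close to one.

Since $N/d\to\infty$, standard covariance concentration gives $\|\frac1N\sum_ic_i(\xi_i\xi_i^\top-I)\|\to0$ in probability for bounded weights $c_i$ independent of the $\xi_i$. In particular, $\|P_Nxx^\top\|\le C$ w.h.p. We also use the identity, valid for every probability vector $q$,
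$$\ell(p,y)+\langle e_y-q,p\rangle=H(q)+d_{\mathrm{KL}}(q,\phi(p)).\tag{A.1}$$

### A.1 Proof of Lemma 3.3

**Part 1.** Equation (3.1) characterizes the maximizer of $H(q)+\langle g,q\rangle-\frac12\|e_y-q\|_T^2$ on the simplex. This function has a negative definite Hessian. So $q_y$ is unique, and it is analytic by the implicit function theorem. Its entries are positive, so the stationary distribution is unique and analytic. Each $q_y$ is entrywise within a factor $e^{3\|T\|}$ of $\phi(g)$, and hence so is their average $\psi_T(g)$.

For $\eta$ in the open simplex, define
$$F(\eta,T)=\max\Big\{\sum_y\eta^y\big[H(q_y)-\tfrac12\|e_y-q_y\|_T^2\big]\ :\ \sum_y\eta^yq_y=\eta\Big\},\tag{A.2}$$
where the $q_y$ range over probability vectors. The maximizer is unique by strict concavity. It is interior, because $q_y\equiv\eta$ is feasible and entropy has infinite slope at the boundary.

The Lagrange conditions say that a feasible family is the maximizer exactly when it satisfies (3.1) for some $g$, and the family determines this $g$. Thus $\psi_T(g)=\eta$ has exactly one solution. The bound above keeps this solution locally bounded, so it is continuous in $(T,\eta)$.

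**Part 2.** Continuity of $S$ and $S(0)=\Gamma$ follow from part 1. The chain is irreducible, so the vectors $e_y-q_y$ span $\mathbb R^k_0$, and $S(T)\succ0$. Define
$$\Psi(T)=\tfrac{\lambda^2}2\operatorname{tr}T+P\,F(\eta,T)=\tfrac{\lambda^2}2\operatorname{tr}T+P\,H(q_y)-\tfrac12\operatorname{tr}(TS(T)).$$
This function is convex and Lipschitz. It is coercive on $\{T\succeq0\}$, because the choice $q_y=e_y$ shows $F\ge0$. By Danskin's theorem its gradient is $\frac12(\lambda^2I-S(T))$. Hence it has minimizers, and they are exactly the solutions of (3.2).

Suppose that $T$ and $T'$ are both minimizers. Equality in the convexity inequality forces the maximizer of (A.2) at $(T+T')/2$ to be the maximizer at both $T$ and $T'$, for almost every $z$. So $g+T(e_y-q_y)=g'+T'(e_y-q_y)$ for all $y$. Averaging with weights $\eta^y$ gives $g=g'$, and the spanning property gives $T=T'$. ∎

For a given $T$, we use the notation
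$$g_*(z)=\psi_T^{-1}(\eta(z)),\qquad a_*(z,y)=e_y-q_y(z),\qquad p_*=g_*+Ta_* .$$
Then $\phi(p_*)=q_y$ and $\mathbb E[a_*\mid x]=0$. On a core set, $g_*$ and $p_*$ are bounded and the entries of $q_y$ are bounded below. For $T=T_\lambda$, (3.2) gives
$$J_*:=\min\Psi=P\,H(q_y).$$

### A.2 Constructing Networks That Memorize

For a symmetric matrix $A$, let $L(A)=(\xi_i^\top A\xi_i-1)_{i\le N}$.

**Lemma A.1.** Fix $\beta\in(0,1)$ and $K>0$, and let
$$\mathcal S=\{s\in\mathbb R^N:\|s\|\le2\beta\sqrt d,\ \|s\|_\infty\le K/\sqrt\alpha\},\qquad \mathcal A=\{A:0\preceq A\preceq C_1I/d,\ \operatorname{tr}A=1\}.$$
For a suitable constant $C_1$, w.h.p. there is a continuous map $A:\mathcal S\to\mathcal A$ with $\sup_s\|L(A(s))-s\|=o(\sqrt d)$.

*Proof.* First fix $s$. Put $t=s/(2\beta)$ and $\nu=\|t\|^2/d\le1$. Choose a constant $m_0\in\mathbb C$ with $\operatorname{Re}m_0=-\beta$, $\operatorname{Im}m_0>0$ and $|m_0|<1$. Then $\zeta=-\nu m_0-1/m_0$ satisfies $\operatorname{Im}\zeta\ge c$. Define
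$$G=\Big(\frac1d\sum_it_i(\xi_i\xi_i^\top-I)-\zeta I\Big)^{-1},\qquad m=\frac{\operatorname{tr}G}d .$$
We have $\|G\|\le C$ and $\operatorname{Im}G\succ0$.

Let $G_i$ be the same resolvent without the term $t_i\xi_i\xi_i^\top/d$, and let $m_i=\xi_i^\top G_i\xi_i/d$. Since $G_i$ is independent of $\xi_i$ and $G-G_i$ has rank at most one, $\mathbb E|m_i-m|^2\le C/d$. On the high-probability event $\Omega=\{\max_i\|\xi_i\|^2\le2d\}$, the Sherman–Morrison formula gives
$$\frac{\xi_i^\top G\xi_i}d=\frac{m_i}{1+t_im_i}=m-t_im^2+\epsilon_i,\qquad|\epsilon_i|\le C(|m_i-m|+t_i^2).\tag{A.3}$$
Thus $\|\epsilon\|=O_{\mathbb P}(\sqrt{N/d}+\sqrt{d/\alpha})=o_{\mathbb P}(\sqrt d)$.

Taking the normalized trace of $G^{-1}G=I$ gives $1=-\nu m^2-\zeta m+\langle t,\epsilon\rangle/d$. Therefore
$$(m-m_0)(\nu m-1/m_0)=o_{\mathbb P}(1).$$
The second factor has imaginary part at least $\operatorname{Im}m_0$, so $m\to m_0$. Hence $A=\operatorname{Im}G/(d\operatorname{Im}m)$ lies in $\mathcal A$ w.h.p. By (A.3), $L(A)_i=-2t_i\operatorname{Re}m+O(|\epsilon_i|)$. So $\|L(A)-s\|=o_{\mathbb P}(\sqrt d)$, with estimates that do not depend on $s$.

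Next, $\min_{A\in\mathcal A}\|L(A)-s\|$ is a $(C/\sqrt d)$-Lipschitz function of $(\xi_i)_i$ on $\Omega$. Apply Gaussian concentration to a Lipschitz extension. The probability that $\Omega$ holds and this minimum exceeds $\varepsilon\sqrt d$ is at most $e^{-c\varepsilon^2d^2}$.

The set $\mathcal S$ has an $\varepsilon\sqrt d$-net of size $e^{C_\varepsilon N}$, and $N=o(d^2)$. A union bound gives a suitable matrix at every net point. Since $\mathcal A$ is convex and $L$ is affine, a partition of unity extends these choices continuously, with error at most $3\varepsilon\sqrt d$. Let $\varepsilon\to0$ slowly. ∎

**Lemma A.2.** Fix $K,\varepsilon>0$. W.h.p., for every $r\in[-K,K]^N$ with $\|r\|\le\sqrt N$, there is a scalar network $h$ with
$$\|h\|\le(1+\varepsilon)\sqrt\alpha/\kappa,\qquad\|(h(x_i))_i-r\|\le\varepsilon\sqrt N .$$

*Proof.* Fix $\beta,t_1\in(0,1)$ and condition on the data. Let $p_t$ be the density of $\mathcal N(0,1-t)$. A Gaussian integral gives $\mathbb E\,p_t(\sqrt tZ)^2=\mu(t)$. For $t\le t_1$, put
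$$\tilde s_i(t,w)=\frac{2\beta^2\,r_i\,p_t(w\cdot\xi_i)}{\sqrt{\alpha\mu(t)}},$$
and let $s(t,w)$ be the projection of $\tilde s(t,w)$ onto the ball of radius $2\beta\sqrt d$. It lies in a set $\mathcal S$ covered by Lemma A.1.

The equation $dw_t=A(s(t,w_t))^{1/2}dB_t$ with $w_0=0$ has bounded continuous coefficients, so it has a weak solution. Each $Y_i(t)=w_t\cdot\xi_i$ is a martingale with quadratic variation rate $1+L_i(t)$, where $L(t)=L(A(s(t,w_t)))$ has norm at most $3\sqrt d$.

Fix $t\le t_1$, and apply Itô's formula to $f(t',y)=\mathbb E\,p_t(y+\sqrt{t-t'}Z)^2$, whose derivatives are bounded. This gives
$$p_t(Y_i(t))^2=\mu(t)+M_i+D_i,\qquad M_i=\int_0^t\partial_yf\,dY_i,\qquad D_i=\frac12\int_0^t\partial_y^2f\;L_i\,dt'.\tag{A.4}$$
Here $\|D\|\le C\sqrt d=o(\sqrt N)$. Moreover, $\frac1N\sum_ir_i^2M_i$ has variance $O(1/d)$, because $\|A\|\le C_1/d$ and $\|P_N\xi\xi^\top\|\le C$. So with probability $1-o(1)$ we have $\|\tilde s\|^2\le(4\beta^4+o(1))d$, and then $s=\tilde s$. Since $\|\tilde s\|\le C\sqrt d$ always, it follows that $\mathbb E\|L(t)-\tilde s(t,w_t)\|=o(\sqrt d)$, uniformly in $t\le t_1$.

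Now apply Itô's formula to $\mathbb E\,\sigma(y+\sqrt{1-t}Z)$, whose second derivative in $y$ is $p_t$. With an independent bias $b\sim\mathcal N(0,1-t_1)$, and using (A.4),
$$\mathbb E\,\sigma(w_{t_1}\cdot\xi_i+b)-\frac1{\sqrt{2\pi}}=\frac12\int_0^{t_1}\mathbb E[p_t(Y_i)L_i]\,dt=\frac{\beta^2\kappa_1}{\sqrt\alpha}\,r_i+\epsilon_i .$$
Here $\kappa_1=\int_0^{t_1}\sqrt\mu$ and $\|\epsilon\|=o(\sqrt d)$.

Since $\mathbb E\|(w_{t_1},b)\|^2=1$, this averaged neuron agrees on the sample with a finite network of norm at most one. Subtract the corresponding network for $-r$, which cancels the constant, and multiply by $\sqrt\alpha/(2\beta^2\kappa_1)$. The result has norm at most $\sqrt\alpha/(\beta^2\kappa_1)$ and error $o(\sqrt N)$. Take $\beta$ and $t_1$ close to one. ∎

**Corollary A.3.** $\min J\le J_*+o_{\mathbb P}(1)$.

*Proof.* Let $T=T_\lambda=\sum_l\tau_ln_ln_l^\top$ be a spectral decomposition. By (3.2), Lemma A.2 applies w.h.p. to the sample values of each $\langle a_*,n_l\rangle/((1+\varepsilon)\lambda)$. Summing gives a network $h$ with $P_N\|h-Ta_*\|\le C\varepsilon$ and $\gamma\|h\|\le(1+\varepsilon)^2\lambda^2\operatorname{tr}T$.

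Take a core set $\mathcal G$ of probability at least $1-\varepsilon$. Networks are dense in $L^1$ of any finite measure (Hornik, 1991, applied to $\sigma(t)-\sigma(t-1)$). So some fixed network $g_0(z)$ has $P\|g_0-g_*1_{\mathcal G}\|\le\varepsilon$, and $\gamma\|g_0\|\to0$.

The loss is Lipschitz and nonnegative, and $Ta_*$ is bounded. Therefore, w.h.p.,
$$J(g_0+h)\le P\ell(p_*,y)+\lambda^2\operatorname{tr}T+C\varepsilon .$$
By (A.1) and (3.2), $P\ell(p_*,y)=J_*-\lambda^2\operatorname{tr}T$. ∎

### A.3 No Network Memorizes More Cheaply

Fix $B>0$ and let $R=B\sqrt\alpha$. For a subspace $V\subset\mathbb R^d$, let $\Pi_V$ be the orthogonal projection onto $V$, and let $\perp$ mark components orthogonal to $V$. For a network $g$, put $\rho_j=\|w_j^\perp\|$ and
$$g_V(x)=\mathbb E[g(x)\mid z,\Pi_V\xi],\qquad\Sigma_V=\sum_{j:\rho_j>0}\|v_j\|\,\frac{w_j^\perp w_j^{\perp\top}}{\rho_j}.$$
The expectation is over $\xi^\perp$, with the network fixed.

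**Lemma A.4.** For integers $\alpha^{0.9}\le D\le\alpha^{0.95}$, there are nonrandom sets $\mathcal M_D$ of pairs $(V,f)$, where $\dim V\le D$ and $f$ is a function of $(z,\Pi_V\xi)$, with $\log|\mathcal M_D|=o(dD\log\alpha)$ uniformly in $D$. W.h.p., every network with $\|g\|\le R$ can be assigned a value of $D$ and a pair in $\mathcal M_D$ such that
$$\|\Sigma_V\|\le\frac{100R}{D\log\alpha}\tag{A.5}$$
and $(P+P_N)\|g_V-f\|^2=o(1)$, uniformly in $g$.

*Proof.* Fix a $\frac14$-net of the unit sphere of size at most $9^d$. Start from $V_0=0$. Obtain $V_{D+1}$ by adding to $V_D$ a net point nearest to a top eigenvector of $\Sigma_{V_D}$, or leave $V_D$ unchanged if $\Sigma_{V_D}=0$.

The new unit direction $n\perp V_D$ has inner product at least $31/32$ with that eigenvector, so $n^\top\Sigma_{V_D}n\ge\frac12\|\Sigma_{V_D}\|$. Since $\sqrt{\rho^2-t^2}\le\rho-t^2/(2\rho)$, the potential $\sum_j\|v_j\|\rho_j$ drops by at least $\frac14\|\Sigma_{V_D}\|$. Thus $\sum_D\|\Sigma_{V_D}\|\le4R$. The sum of $1/D$ over our range is $(0.05+o(1))\log\alpha$, so some $D$ satisfies (A.5). There are $e^{O(dD)}$ possible subspaces $V_D$.

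Next, write
$$g_V=\sum_jv_j\,\mathbb E_Z\,\sigma(u_j\cdot z+w_j\cdot\Pi_V\xi+\rho_jZ).$$
When $\|P_Nxx^\top\|\le C$, these averaged neurons are bounded in $L^2(P+P_N)$ and Lipschitz in their parameters. By Maurey's sampling argument, $M=\lceil\sqrt N\rceil$ of them approximate $g_V$ with squared error $CR^2/M=O(\sqrt N/d)$. Rounding their parameters to a $1/\alpha$-net adds an error of $O(R/\alpha)$. This leaves $e^{O(MD\log\alpha)}$ functions for each $V$, and $M=o(d)$. ∎

We record two consequences. First, there are $e^{o(N)}$ pairs in total. By Hoeffding's inequality, $P_N-P$ therefore tends to zero uniformly over any uniformly bounded nonrandom family indexed by the pairs.

Second, by Cauchy–Schwarz and (A.5), every unit vector $n\perp V$ satisfies
$$\sum_j\|v_j\|\,|w_j\cdot n|\le\sqrt{R\|\Sigma_V\|}\le L_D:=10B\sqrt{\frac\alpha{D\log\alpha}}\le C\alpha^{0.05}.\tag{A.6}$$
So $g$ is $L_D$-Lipschitz in $\xi^\perp$.

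**Lemma A.5.** Let $X$ be a centered Gaussian process on the unit sphere of $\mathbb R^{d'}$ with covariance $\Xi(n\cdot n')$, where $\Xi(t)=\sum_{p\ge1}c_pt^p$ and $c_p\ge0$. Suppose that $\Xi''\le b\mu$ on $[0,1)$, and that $b$ and $\Xi'(0)$ are bounded by a constant. Then, uniformly as $d'\to\infty$,
$$\frac{\mathbb E\sup X}{\sqrt{d'}}\le\frac{\sqrt{2\pi}\,\Xi'(0)+(b+1)\kappa}2+o(1).$$

*Proof.* For a polynomial $\Xi$, Theorem 1 of Chen and Sen (2017) states that the left side converges to
$$\inf_\zeta\frac12\Big[\Xi'(0)\zeta(0)+\int_0^1\big(\Xi''\zeta+1/\zeta\big)\Big],$$
where $\zeta$ ranges over continuous, positive, nonincreasing, concave functions on $[0,1]$. (Their theorem has a deterministic external field. By rotation invariance, our linear term is such a field, of strength $\sqrt{c_1}+o(1)$.) The function $\mu^{-1/2}=\sqrt{2\pi}(1-t^2)^{1/4}$ is concave and nonincreasing. Taking $\zeta=\mu^{-1/2}+\varepsilon$ and letting $\varepsilon\to0$ gives the bound for each polynomial.

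For the general case, note that $\Xi(1)-\Xi(t)\le\Xi'(1)(1-t)$. By the Sudakov–Fernique inequality, every process of this form has $\mathbb E\sup X\le\sqrt{d'\,\Xi'(1)}$. Also
$$\sum_{p>M}pc_p\le C\int_{1-1/M}^1\Xi''\le CM^{-1/2}.$$
So the terms of degree above $M$ contribute at most $CM^{-1/4}\sqrt{d'}$. For degree at most $M$, the quantity $\mathbb E\sup X/\sqrt{d'}$ is Lipschitz in $(\sqrt{c_p})_{p\le M}$, uniformly in $d'$. Compactness gives uniformity. ∎

For $Q\succ0$, write $\|g\|_Q=\sum_j\|v_j\|_Q$.

**Lemma A.6.** Fix $T\succeq0$, $Q\succeq S(T)$ and $\nu\ge1$. Suppose that each pair $(V,f)$ comes with a nonrandom $\mathbb R^k_0$-valued function $a$ of $(z,\Pi_V\xi,y)$ such that, whenever $\|v\|_Q=1$,
$$|\langle a,v\rangle|\le|\langle a_*,v\rangle|+0.01,\qquad P\langle a,v\rangle^2\le\nu .$$
Then, uniformly over networks with $\|g\|\le R$ and their assigned pairs,
$$P_N\langle a,g-f\rangle\le\nu\kappa\,\|g\|_Q/\sqrt\alpha+o_{\mathbb P}(1).$$

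*Proof.* By Lemma A.4, we may replace $g-f$ by $g-g_V$. Let $\bar z$ be a finite-valued function of $z$ for which $P\|z-\bar z\|^2$ is a sufficiently small constant. W.h.p., for all pairs, all $\|v\|_Q=1$ and all $(u,w)\in\mathbb R^{d_0}\times V$,
$$\begin{gathered}P_N\langle a,v\rangle^2\le\nu+o(1),\qquad P_N(u\cdot z+w\cdot\xi)^2\le C\|(u,w)\|^2,\\ P_N\big[\langle a,v\rangle^2(u\cdot(z-\bar z)+w\cdot\xi)^2\big]\le1.1\,\|(u,w)\|^2 .\end{gathered}\tag{A.7}$$
For the last inequality, apply covariance concentration with the weights $(|\langle a_*,v\rangle|+0.01)^2$, over a finite net of $v$. These weights do not depend on $\xi$ or on the pair, and their mean is at most $1.01^2$.

Fix a pair in $\mathcal M_D$. Condition on $(z_i,\Pi_V\xi_i,y_i)_i$ satisfying (A.7) for this pair. The values $a_i$ are now fixed, and the $\xi_i^\perp$ are independent standard Gaussians.

*Step 1: one neuron.* Let $\theta=(v,u,w)$ with $\|v\|_Q=\|(u,w)\|=1$. Put $\rho=\|w^\perp\|$, $b_i=u\cdot z_i+w\cdot\Pi_V\xi_i$, and
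$$X_i(\theta)=\langle a_i,v\rangle\Big[\sigma(b_i+w^\perp\cdot\xi_i)-\mathbb E\,\sigma(b_i+\rho Z)-\Phi(u\cdot\bar z_i/\rho)\,w^\perp\cdot\xi_i\Big],$$
with $X_i=0$ when $\rho=0$. We claim that
$$\mathbb E\sup_\theta\sum_iX_i(\theta)\le(\nu\kappa+o(1))\sqrt{Nd}.\tag{A.8}$$

The $X_i$ are centered and uniformly subgaussian. The map $(t,w)\mapsto\Phi(t/\|w\|)w$ is Lipschitz, so by (A.7) the sum has subgaussian increments of size $C\sqrt N\|\theta-\theta'\|$.

Take an $\varepsilon$-net for $(v,u,\Pi_Vw,\rho)$, of size $e^{C_\varepsilon D}$, and an $\varepsilon$-net for the direction $w^\perp/\rho$, of size $e^{C_\varepsilon d}$. By Dudley's bound, restricting to their product changes the expected supremum by at most $C\sqrt{\varepsilon Nd}$.

On this net, replace the maximum by $\beta^{-1}\log\sum_\theta\exp(\beta\sum_iX_i(\theta))$ with $\beta=\alpha^{-1/3}$. This costs $C_\varepsilon d/\beta$. Then replace each $X_i$ in turn by an independent Gaussian process with the same covariance.

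In the Taylor expansion of $t\mapsto\beta^{-1}\log\langle e^{\beta tX_i}\rangle$, the terms of first and second order have equal expectations. Here $\langle\cdot\rangle$ is the Gibbs average of the other summands, which is independent of $X_i$. By Jensen's inequality, the third derivative is at most
$$8\beta^2\langle|X_i|^3e^{\beta tX_i}\rangle\langle e^{-\beta tX_i}\rangle ,$$
which has expectation $O(\beta^2)$. The total cost is $O_\varepsilon(d/\beta+N\beta^2)=o(\sqrt{Nd})$.

For fixed $(v,u,\Pi_Vw,\rho)$, the resulting Gaussian process on the sphere of $V^\perp$ has covariance $N\Xi(n\cdot n')$. By the Hermite expansion, $\Xi$ has the form in Lemma A.5. Gaussian integration by parts and (A.7) give
$$\Xi'(0)=\frac{\rho^2}N\sum_i\langle a_i,v\rangle^2\big(\Phi(b_i/\rho)-\Phi(u\cdot\bar z_i/\rho)\big)^2\le\frac{1.1}{2\pi}(1-\rho^2),$$
$$\Xi''(t)=\frac{\rho^2\mu(t)}N\sum_i\langle a_i,v\rangle^2\exp\Big(-\frac{b_i^2}{\rho^2(1+t)}\Big)\le(\nu+o(1))\rho^2\mu(t).$$
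Since $1.1/\sqrt{2\pi}<\kappa$, Lemma A.5 bounds its expected supremum by $(\nu\kappa+o(1))\sqrt{Nd}$. By Gaussian concentration, maximizing over the first net adds $O_\varepsilon(\sqrt{ND})=o(\sqrt{Nd})$. Letting $\varepsilon\to0$ proves (A.8).

*Step 2: all networks.* Let
$$Y=\sup_g\Big[\sum_i\langle a_i,(g-g_V)(x_i)\rangle-\nu\kappa\sqrt{Nd}\,\|g\|_Q\Big],$$
where $g$ ranges over networks that satisfy $\|g\|\le R$ and (A.5). With $\theta_j=(v_j/\|v_j\|_Q,u_j,w_j)$, the sum over $i$ equals
$$\sum_j\|v_j\|_Q\sum_iX_i(\theta_j)+\sum_i\langle a_i,\Lambda(\bar z_i)\xi_i^\perp\rangle,\qquad\Lambda(\bar z)=\sum_j\Phi(u_j\cdot\bar z/\rho_j)\,v_jw_j^{\perp\top}.$$

By (A.6), $\|\Lambda(\bar z)\|\le L_D$. Since $\bar z$ takes finitely many values, the second term has expected supremum $O(L_D\sqrt{Nd})=o(N)$. The supremum in (A.8) has standard deviation $O(\sqrt N)$, and $R\sqrt{Nd}=BN$. Hence $\mathbb EY\le o(N)$, uniformly over pairs.

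By (A.6) again, $Y$ is $C\sqrt NL_D$-Lipschitz in $(\xi_i^\perp)_i$. Therefore
$$\mathbb P(Y>\varepsilon N)\le\exp(-c\varepsilon^2dD\log\alpha).$$
A union bound over $\mathcal M_D$ and $D$ completes the proof. ∎

**Proposition A.7.** Fix $T\succeq0$ and $Q\succeq S(T)$, and let $J_Q(g)=P_N\ell+\kappa\|g\|_Q/\sqrt\alpha$. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that w.h.p. the following hold for all networks with $\|g\|\le R$.

1. $J_Q(g)\ge P\,H(q_y)-\varepsilon$.
2. If $J_Q(g)\le P\,H(q_y)+\varepsilon'$, then $P\min(1,\|g_V-g_*\|)\le\varepsilon$ and $P_N\min(1,\|g-p_*\|)\le\varepsilon$.

*Proof.* Fix a core set $\mathcal G_0$. For $z\in\mathcal G_0$, convexity and a local lower bound on the Hessian give
$$d_{\mathrm{KL}}(q_y,\phi(p))\ge c_0\min(\|p-p_*\|,\|p-p_*\|^2)\qquad(p\in\mathbb R_0^k).\tag{A.9}$$
Take a small $\delta>0$, a core set $\mathcal G\supset\mathcal G_0$ of probability at least $1-\delta^2$, and a large $K\ge1+\sup_{\mathcal G}\|g_*\|$. Below, $C_0$ denotes constants that do not depend on $\delta$, $\mathcal G$ or $K$.

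For each pair $(V,f)$, we define $a$ and bound $\Delta=\ell(g,y)+\langle a,g-f\rangle$ from below, in three cases.

*Case 1: $z\notin\mathcal G$.* Take $a=0$. Then $\Delta\ge0$.

*Case 2: $z\in\mathcal G$ and $\|f\|>K$.* Let $y_0$ index a smallest coordinate of $f(x)$, and take $a=a_*1\{y=y_0\}$. When $y=y_0$,
$$-\langle a_*,f\rangle=\sum_sq_y^s(f^s-f^y)\ge c_{\mathcal G}K.$$
By (A.1), $\Delta\ge c_{\mathcal G}K\,1\{y=y_0\}$. For large $K$, this lower bound has mean at least $1+\log k$ given $x$.

*Case 3: $z\in\mathcal G$ and $\|f\|\le K$.* Let $n$ be the unit vector along $f-g_*$ if $z\in\mathcal G_0$ and $f\ne g_*$, and let $n=0$ otherwise. Take $a=a_*-\delta n$. By (A.1) and (A.9),
$$\Delta\ge\tfrac12d_{\mathrm{KL}}(q_y,\phi(g))-C_0\delta^2+\big[H(q_y)-\langle a_*,f\rangle-\delta\langle n,p_*-f\rangle\big].$$
The bracket is bounded, and its mean given $x$ is $\mathbb E[H(q_y)\mid z]+\delta1_{\mathcal G_0}\|f-g_*\|$.

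Since $\mathbb E[a_*\mid x]=0$, we have $Paa^\top\preceq S(T)+\delta^2I$. So Lemma A.6 applies with $\nu=1+C_0\delta^2$, and gives $P_N\Delta\le J_Q(g)+C_0\delta^2$ w.h.p. Apply uniform convergence to the bounded functions in Cases 2 and 3. We obtain, w.h.p.,
$$\begin{aligned}J_Q(g)\ge{}&P\,H(q_y)-C_0\delta^2+\delta\,P\big[1_{\mathcal G_0}\min(1,\|f-g_*\|)\big]\\&+\tfrac12P_N\big[1_{\mathcal G_0}1\{\|f\|\le K\}\,d_{\mathrm{KL}}(q_y,\phi(g))\big].\end{aligned}$$
This proves part 1.

For part 2, take $\varepsilon'=\delta^2$. Then $P[1_{\mathcal G_0}\min(1,\|f-g_*\|)]\le C_0\delta$. In particular, the set $\{z\in\mathcal G_0,\ \|f\|>K\}$ has mass at most $C_0\delta+o(1)$ under both $P$ and $P_N$. The last term in the display is at most $C_0\delta^2$. Use (A.9) and Lemma A.4, choosing first $\mathcal G_0$ large and then $\delta$ small. ∎

### A.4 Proof of Theorem 4.2

Comparison with the zero network gives $\lambda^2\operatorname{tr}\hat T=\gamma\|g\|\le\log k$. So Section A.3 applies to trained networks, with $B=2\log k/(\lambda\kappa)$.

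**Step 1: the matrix.** Fix any $T\succeq0$ and take $Q=S(T)$. The inequality $2\|v\|_Q\le\lambda\|v\|+\|v\|_Q^2/(\lambda\|v\|)$ gives
$$\kappa\|g\|_Q/\sqrt\alpha\le\tfrac{\lambda^2}2\operatorname{tr}\hat T+\tfrac12\operatorname{tr}(Q\hat T).$$
By Proposition A.7(1),
$$J(g)\ge P\,H(q_y)+\tfrac{\lambda^2}2\operatorname{tr}\hat T-\tfrac12\operatorname{tr}(S(T)\hat T)-o_{\mathbb P}(1)\ge\Psi(T)-C\|T-\hat T\|-o_{\mathbb P}(1),$$
where $C$ does not depend on $T$.

Let $T$ range over a fine finite net of the bounded set that contains $\hat T$. Together with Corollary A.3, this gives $\Psi(\hat T)\le\min\Psi+o_{\mathbb P}(1)$. The minimizer is unique, so $\hat T\to T_\lambda$.

**Step 2: training outputs and conditional means.** From now on, $T=T_\lambda$ and $Q=\lambda^2I$, so that $J_Q=J$. Corollary A.3 and Proposition A.7(2) give
$$g_V\to g_*,\qquad P_N\min(1,\|g-p_*\|)\to0 .\tag{A.10}$$
This remains true if $\gamma$ is multiplied by $1+o(1)$, since that changes $J$ by $o(1)$ on networks of norm $O(\sqrt\alpha)$.

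It follows that $P_N\|e_y-\phi(g)\|^2\to\operatorname{tr}S(T)\le k\lambda^2$. A misclassified point has $\|e_y-\phi(g)\|^2\ge1/2$, which proves the bound on the training error.

**Step 3: test logits are bounded.** For a new example $(x,y)$, let $g_+$ minimize $NJ(h)+\ell(h(x),y)$ over networks $h$. The loss is strictly convex on $\mathbb R^k_0$, so the outputs of $g_+$ on its $N+1$ examples are unique. By exchangeability and (A.10),
$$\mathbb P\big(\|g_+(x)-p_*(z,y)\|>1\big)\to0 .$$
Fix a core set $\mathcal G$, on which every label has probability bounded below. Outside an event of probability $o(1)$ over the sample and $x$, if $z\in\mathcal G$ then $\|g_+(x)\|\le C$ for *every* choice of the label $y$.

Let $g$ be any trained network. By convexity, $J((1-t)g_++tg)\le J(g_+)$ for $t\in[0,1]$. By the optimality of $g_+$, the loss at $(x,y)$ along this segment is at least its value at $t=0$. Differentiating there gives
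$$\big\langle e_y-\phi(g_+(x)),\ g(x)-g_+(x)\big\rangle\le0 .$$
Choose $y$ to index the largest coordinate of $g(x)$. Then
$$\sum_s\phi^s(g_+(x))\,\big(g^y(x)-g^s(x)\big)\le C.$$
All terms are nonnegative and all weights are bounded below, so $\|g(x)\|\le C_{\mathcal G}$. By Markov's inequality,
$$\sup_g\,P\big(z\in\mathcal G,\ \|g(x)\|>C_{\mathcal G}\big)\to0\quad\text{in probability.}\tag{A.11}$$

**Step 4: the fluctuations vanish.** Define the smoothed network
$$\tilde g(x)=\sum_jv_j\,\mathbb E_Z\,\sigma(u_j\cdot z+w_j\cdot\xi+\alpha^{-0.3}\rho_jZ).$$
Condition on $(z,\Pi_V\xi)$. Smoothing increases each neuron pointwise, and it increases the neuron's mean by at most $\alpha^{-0.6}$. So the conditional mean of $\|\tilde g-g\|$ is at most $R\alpha^{-0.6}=o(1)$.

Let $F$ be a coordinate of $\tilde g$, viewed as a function of $\xi^\perp$. By (A.5) and (A.6),
$$\|\nabla F\|\le C\alpha^{0.05},\qquad\|\nabla^2F\|\le\alpha^{0.3}\|\Sigma_V\|\le C\alpha^{-0.1}.$$
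Theorem 2.2 of Chatterjee (2009) bounds the total variation distance between a $C^2$ function $F$ of a standard Gaussian vector and the normal law with the same mean and variance. The bound is
$$\frac{2\sqrt5\,(\mathbb E\|\nabla F\|^4)^{1/4}(\mathbb E\|\nabla^2F\|^4)^{1/4}}{\operatorname{Var}F}\le\frac{C\alpha^{-0.05}}{\operatorname{Var}F}.$$

If $\operatorname{Var}F\ge\varepsilon$, then $|F|>C_{\mathcal G}+1$ with conditional probability at least $c(\varepsilon,\mathcal G)>0$, whatever the mean of $F$. By (A.11), the set of $(z,\Pi_V\xi)$ with $z\in\mathcal G$ and $\operatorname{Var}F\ge\varepsilon$ must therefore have vanishing mass.

Since $\varepsilon$ and $\mathcal G$ were arbitrary, $g-g_V\to0$. With (A.10), this gives $g\to g_*$. Step 1 and the joint continuity of the link now give $P\|\psi_{\hat T}(g)-\eta\|_1\to0$. ∎

### A.5 Proofs of Proposition 4.1 and Theorems 4.3 and 4.4

*Proof of Proposition 4.1.* Put $\tau=\|e_1-e_2\|_T^2$, $f=g^1-g^2$, $b_1=q_1^2$ and $b_2=q_2^1$. Definition 3.2 becomes
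$$\log\frac{1-b_1}{b_1}=f+\tau b_1,\qquad\log\frac{b_2}{1-b_2}=f-\tau b_2,\qquad\eta b_1=(1-\eta)b_2 .\tag{A.12}$$
By the last equation, we can write $b_1=(1-\eta)/(1+\omega)$ and $b_2=\eta/(1+\omega)$. The difference of the first two equations is (4.1). Their average with weights $\eta$ and $1-\eta$ shows that $f$ equals the right side of (4.2).

The only eigenvalue of $S(T)$ is $2P[\eta(1-\eta)/(1+\omega)^2]$, which is strictly decreasing in $\tau$. Apply (3.2) and Theorem 4.2. ∎

*Proof of Theorem 4.3.* If $\lambda\ge\lambda_c$, then $T_\lambda=0$, and the claim follows from Theorem 4.2.

Now let $T=T_\lambda\ne0$, and suppose that the lower bound fails. By Theorem 4.2 and Pinsker's inequality, there are networks $g_n$ and affine maps of $\mathbb R^k_0$ such that $g_n\to g_*$ and $A_ng_n+b_n\to\phi^{-1}(\eta)$, in probability over the test point.

Smooth maps preserve null sets, so the law of $g_*$ is not concentrated on a null set. If $(A_n,b_n)$ were unbounded, normalizing would give a nonzero pair with $Ag_*+b=0$ almost surely, which is impossible. So a limit point satisfies $\phi(Ag+b)=\psi_T(g)$ on a set of positive measure. By analyticity, this holds for all $g$. The bound in Lemma 3.3 then forces $A=I$.

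Relabel the classes so that $\tau=\|e_1-e_2\|_T^2>0$. Fix $f=g^1-g^2$ and send $g^s-g^1\to-\infty$ for all $s\ge3$. Limit points of $q_1$ and $q_2$ solve (A.12) with $\log\frac\eta{1-\eta}=f+b^1-b^2$. So $f-\log\frac\eta{1-\eta}$ is constant as $\eta$ ranges over $(0,1)$. But by (4.2) it has the sign of $\eta-\frac12$, a contradiction. ∎

*Proof of Theorem 4.4.* We first study $T=\tau I$ as $\tau\to\infty$. Put $L=\log\tau$ and $r_y=(\tau/L)(e_y-q_y)$. Since $t\log(e/t)\le tL+1/\tau$, we have
$$H(q_y)\le\sum_{s\ne y}q_y^s\log(e/q_y^s)\le(1-q_y^y)L+k/\tau .$$
Using $\sum_y\eta^yr_y=0$, the objective in (A.2), multiplied by $\tau/L^2$, is therefore at most
$$\tfrac12\sum_y\eta^y\|e_y-\eta\|^2-\tfrac12\sum_y\eta^y\|r_y-(e_y-\eta)\|^2+k/L^2 .$$
The feasible choice $r_y=e_y-\eta$ attains at least $\frac12\sum_y\eta^y\|e_y-\eta\|^2-(\log L)/L$. So the maximizer satisfies $\sum_y\eta^y\|r_y-(e_y-\eta)\|^2\to0$, uniformly in $\eta$.

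For each fixed $\eta$, this implies $(\log q_y)/L\to e_y-\mathbf 1$. By (3.1), $g_*+Lr_y$ equals $\log q_y$ up to a multiple of $\mathbf 1$. We conclude that
$$(\tau/L)^2S(\tau I)\to\Gamma,\qquad\psi_{\tau I}^{-1}(\eta)/L\to\eta-\mathbf 1/k .\tag{A.13}$$
Also, $\|T_\lambda\|\to\infty$ as $\lambda\to0$, by (3.2) and because $S$ is continuous and positive definite.

**Part 1.** By uniqueness, $T_\lambda$ commutes with all permutations, so $T_\lambda=\tau I$. Put $p=g(x)/L+\mathbf 1/k$. Every temperature-scaled prediction has the form $\phi(\beta p)$ with $\beta\ge0$.

Since $\sum_sp^s=1$, the quantity $\log\sum_se^{\beta p^s}$ is at least $\log k$. It is also at least $\beta\max_sp^s$. Hence
$$d_{\mathrm{KL}}(\eta,\phi(\beta p))+H(\eta)=\log\sum_se^{\beta p^s}-\beta\langle\eta,p\rangle\ge\Big(1-\frac{\max(\langle\eta,p\rangle,0)}{\max_sp^s}\Big)\log k .$$
The right side is bounded, continuous in $p$, and independent of $\beta$. By Theorem 4.2 and (A.13), $p\to\eta$ when first $d\to\infty$ and then $\lambda\to0$. Taking expectations proves part 1.

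**Part 2.** If $T_\lambda=\tau I$ with $\tau>0$, then (3.2) gives $S(\tau I)=\lambda^2I$. For small $\lambda$, this contradicts (A.13), because $\Gamma$ is not a multiple of $I$. So $T=T_\lambda$ is not a multiple of $I$.

The numbers $\|e_s-e_t\|_T^2$ determine $T$, so they are not all equal. Relabel the classes so that $M_{st}=(e_s-e_3)^\top T(e_t-e_3)$ satisfies $M_{11}\ne M_{22}$.

We first show that $\psi_T$ does not preserve the tie $g^1=g^2$. Up to a common shift, take $g^1=g^2=\log\varepsilon$, $g^3=0$, and $g^s=3\log\varepsilon$ for $s>3$. Let $p=\psi_T(g)$. For $s,t\in\{1,2\}$, equation (3.1) gives
$$q_3=e_3+\varepsilon(e_1+e_2-2e_3)+O(\varepsilon^2),\qquad q_t^s=\varepsilon e^{M_{st}}+O(\varepsilon^2),\qquad p^s=\varepsilon+O(\varepsilon^2).$$
Substituting the first expansion back into (3.1) gives $q_3^1-q_3^2=-\varepsilon^2(M_{11}-M_{22})+O(\varepsilon^3)$. Therefore
$$p^1-p^2=\sum_yp^y(q_y^1-q_y^2)=\varepsilon^2\big[(e^{M_{11}}-M_{11})-(e^{M_{22}}-M_{22})\big]+O(\varepsilon^3).$$
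This is nonzero for small $\varepsilon$, because $e^t-t$ is strictly increasing on $[0,\infty)$.

Now suppose that $\eta$ and $\psi_T^{-1}(\eta)$ share a largest coordinate for every $\eta$ near $\mathbf 1/k$. Approaching $\mathbf 1/k$ with each class in turn as the unique largest shows that $\psi_T^{-1}(\mathbf 1/k)=0$. By continuity, $\psi_T^1=\psi_T^2$ at all $g$ near $0$ whose largest coordinates are $g^1=g^2$. By analyticity, this holds on the whole hyperplane $g^1=g^2$, contradicting the expansion above.

So there is a point in the support of $\eta(z)$ at which $\eta$ and $\psi_T^{-1}(\eta)$ share no largest coordinate. This is an open condition, so it holds with positive probability. Since $g\to g_*$, the excess classification error stays bounded away from zero. ∎
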